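\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title[Optimality conditions for 2D third grade fluids]
{A short proof of the optimality conditions for two dimensional third grade fluids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Tahraoui and Cipriano on velocity tracking for a plane third grade fluid with Navier-slip boundary conditions. The theorem provides an optimal control, unique $H^2$ solutions of the linearized and adjoint equations, their duality, and the first order optimality condition. We deduce the solvability of both linear equations and the stability of the state from a single $L^2$ estimate for test functions. No approximation scheme is used, and the control-to-state mapping is not differentiated. One expansion of the cost then gives both the optimality condition and the uniqueness of the optimal control for a large cost intensity.
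\end{abstract}

\maketitle
\noindent\textbf{MSC:} 35Q35, 49K20, 76A05, 76D55

\tableofcontents

\section{Introduction}

Suppose that a non-Newtonian fluid occupies a smooth bounded plane domain, and that a body force $U$ is applied to keep its velocity $y$ near a given field $y_d$. The quality of the force is measured by
\begin{equation}\label{cost}
J(U,y)=\frac12\int_0^T\|y-y_d\|_2^2\,dt+\frac\lambda2\int_0^T\|U\|_2^2\,dt,\qquad \lambda\ge0.
\end{equation}
For an incompressible fluid of third grade, force and velocity are related by
\begin{equation}\label{eq}
\partial_t v-\nu\Delta y+(y\cdot\nabla)v+\sum_{j=1}^2v^j\nabla y^j-(\alpha_1+\alpha_2)\dv(A^2)-\beta\dv(|A|^2A)=U-\nabla\mathbf P.
\end{equation}
Here $v=v(y):=y-\alpha_1\Delta y$ and $A=A(y):=\nabla y+\nabla y^T$. The pressure is $\mathbf P$, and $\nu,\alpha_1,\alpha_2,\beta$ are material constants.

The model belongs to the hierarchy of Rivlin and Ericksen \cite{RE}, and its thermodynamics was analyzed by Fosdick and Rajagopal \cite{FR}. Under Navier-slip conditions it has global $H^3$ solutions in two dimensions for data of any size. This is due to Busuioc and Ratiu \cite{BR} for second grade fluids ($\beta=0$) and to Busuioc and Iftimie \cite{BI} for $\beta>0$.

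For the control of Newtonian flows we refer to \cite{AT}. For second grade fluids, optimality conditions were obtained by Arada and Cipriano \cite{AC} and, with noise, by Chemetov and Cipriano \cite{CC}. Uniqueness for large $\lambda$ was shown by Almeida, Chemetov and Cipriano \cite{ACC}. The results for \eqref{eq} that we reprove here are due to Tahraoui and Cipriano \cite{TC}. Later work treats stochastic third grade fluids \cite{TC2,KC} and boundary control of mixing by second grade fluids \cite{K}.

The proof in \cite{TC} solves the linearized equation by a Galerkin scheme in a special basis, with three uniform estimates, and adapts this construction to the adjoint equation. Two further energy estimates give the stability of the state, and another identifies the G\^ateaux derivative of the control-to-state mapping. It also uses a bound for $(\curl v(z)\times y,z)$ from \cite{CC} and a bound for the gradient part of $v(z)$ from \cite{BI}.

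We replace all these steps by one linear result, Proposition \ref{linear}, whose proof contains the only energy estimate of this article. Its hypotheses are two inequalities for a bilinear form, and they are preserved by transposition and by averaging. Transposition takes care of the adjoint equation. Averaging takes care of the difference of two states, and so yields stability in $H^2$. After that, an exact formula for the increment of $J$ gives the optimality condition and the uniqueness together. The results on partial differential equations that we quote are the well-posedness of the state equation and the regularity of a Stokes problem. Both are also taken from the literature in \cite{TC}.

Several of the ideas are borrowed. Marsden, Ratiu and Shkoller \cite{MRS} observed that the Lie bracket preserves the slip conditions; we include a proof. Deducing existence from an estimate for test functions is a classical method for hyperbolic equations, see \cite[Section 23.1]{H}. For second grade fluids, one auxiliary linear system already serves for both linearization and stability in \cite[Section 4]{AC}, the adjoint equation being solved separately. The difference of two states is paired with an adjoint state in the uniqueness proofs of \cite{ACC,TC}. Computing the derivative of a cost without differentiating the state is familiar in shape optimization, see \cite{IKP}.

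Section \ref{S2} fixes the setting and states the results. The linearized and adjoint equations are solved in Section \ref{S3}, and stability follows in Section \ref{S4}. Section \ref{S5} completes the proof of the main theorem, and Section \ref{S6} treats uniqueness.

\section{Formulation of the control problem and main results}\label{S2}

\subsection{The state equation}
Let $D\subset\mathbb R^2$ be a smooth, bounded, simply connected domain, with outer unit normal $\eta$ and unit tangent $\tau$. Fix $T>0$ and put $Q=D\times(0,T)$. The state satisfies \eqref{eq} in $Q$, together with
\begin{equation}\label{bc}
\dv y=0\ \text{ in }Q,\qquad y\cdot\eta=\tau\cdot A(y)\eta=0\ \text{ on }\partial D\times(0,T),\qquad y(0)=y_0 .
\end{equation}
We assume throughout (see Remark \ref{alpha}) that
\[
\nu\ge0,\qquad \alpha_1>0,\qquad \beta\ge0,\qquad |\alpha_1+\alpha_2|\le\sqrt{24\nu\beta}.
\]

\subsection{Functional spaces and notations}
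We write $(\cdot,\cdot)$ for the inner product of $L^2(D)$ and $\|\cdot\|_q$ for the norm of $L^q(D)$, whether the functions are scalar, vector or matrix valued. The inner product and norm of $L^2(Q)$ are $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$. For matrices, $A:B=\operatorname{tr}(AB^T)$ and $|A|^2=A:A$. Let
\begin{gather*}
H=\{u\in L^2(D):\ \dv u=0,\ u\cdot\eta|_{\partial D}=0\},\qquad V=H\cap H^1(D),\\
W=\{u\in V\cap H^2(D):\ \tau\cdot A(u)\eta|_{\partial D}=0\},\qquad \widetilde W=W\cap H^3(D),\\
\mathcal Y=L^\infty(0,T;W)\cap H^1(0,T;V).
\end{gather*}
The spaces $W$ and $\widetilde W$ carry the $H^2$ and $H^3$ norms. On $V$ we use the inner product $(u,w)_V=(u,w)+\frac{\alpha_1}2(A(u),A(w))$, whose norm is equivalent to the $H^1$ norm by Korn's inequality. We freely use the embeddings $H^1\subset L^6$ and $H^2\subset L^\infty$, and the bounds $\|fg\|_{H^k}\le C\|f\|_{H^2}\|g\|_{H^k}$ for $k=0,1,2$. Set
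\[
b(u,w,\phi)=(u\cdot\nabla w,\phi),\qquad [u,w]=u\cdot\nabla w-w\cdot\nabla u .
\]
Then $b(u,w,\phi)=-b(u,\phi,w)$ for $u\in V$ and $w,\phi\in H^1$.

If $\Sigma\in H^1$ is a symmetric matrix field with $\tau\cdot\Sigma\eta=0$ on $\partial D$, Green's formula reads
\begin{equation}\label{green}
\tfrac12(\Sigma,A(\phi))=-(\dv\Sigma,\phi),\qquad\phi\in V.
\end{equation}
The choice $\Sigma=A(u)$ gives
\begin{equation}\label{vV}
(u,\phi)_V=(v(u),\phi),\qquad u\in W,\ \phi\in V.
\end{equation}

By the regularity theory of the Stokes system with slip conditions (\cite{SS}; see also \cite[Section 2]{AC}), for each $m\in H$ the problem $v(h)+\nabla\pi=m$ has a unique solution $h=Gm\in W$, and
\begin{equation}\label{G}
\|Gm\|_W\le C\|m\|_2,\qquad G(V)\subset\widetilde W,\qquad (Gm,\phi)_V=(m,\phi)\quad(\phi\in V).
\end{equation}
The last identity is \eqref{vV}. It shows that $W$ is dense in $V$: if $u\in V$ is orthogonal to $W$, then $\|u\|_2^2=(Gu,u)_V=0$.

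We also use the following theorem on the state equation. For $\beta>0$ it is \cite[Theorem 1]{BI}, together with the a priori estimates that prove it. For $\beta=0$ it is due to \cite{BR}, and the bound is written out in \cite[Proposition 3.2]{AC}.

\begin{theorem}[\cite{BI,BR}]\label{state}
For $y_0\in\widetilde W$ and $U\in L^2(0,T;H^1)$, problem \eqref{eq}, \eqref{bc} has a unique solution $y_U\in L^\infty(0,T;\widetilde W)$. For fixed $y_0$, it stays bounded in this space when $U$ stays bounded in $L^2(0,T;H^1)$.
\end{theorem}

We now put the equation in variational form. Let $S(A)=(\nu+\beta|A|^2)A$, and define $N:W\to V'$ by
\[
\langle N(y),\phi\rangle=(v(y),[\phi,y])+\tfrac12\big(S(A(y)),A(\phi)\big).
\]
Since $\|[\phi,y]\|_2\le C\|\phi\|_V\|y\|_W$ and $\|A(y)\|_6\le C\|y\|_W$, the map $N$ is a sum of bounded linear, quadratic and cubic maps. Hence it is smooth, and $N$, $N'$, $N''$ are bounded on bounded subsets of $W$. Its derivative is given by the bilinear form
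\begin{equation}\label{a}
a_y(z,\phi):=\langle N'(y)z,\phi\rangle=(v(z),[\phi,y])+(v(y),[\phi,z])+\tfrac12\big(S'(A(y))A(z),A(\phi)\big),
\end{equation}
where $S'(A)B=(\nu+\beta|A|^2)B+2\beta(A:B)A$.

Symmetric trace-free $2\times2$ matrices satisfy $AB+BA=(A:B)I$. Thus, as is well known, $\dv(A^2)$ is a gradient and can be absorbed in the pressure. By \eqref{green}, \eqref{vV} and the antisymmetry of $b$, a field $y\in L^\infty(0,T;\widetilde W)$ solves \eqref{eq} for some pressure if and only if
\begin{equation}\label{weak}
(\partial_ty,\phi)_V+\langle N(y),\phi\rangle=(U,\phi),\qquad\phi\in V.
\end{equation}
In that case $\|\partial_ty\|_V\le\|U\|_2+\|N(y)\|_{V'}$, so $y\in\mathcal Y$.

\subsection{Control problem}
Fix $y_0\in\widetilde W$, $y_d\in L^2(Q)$, $\lambda\ge0$, and a nonempty, bounded, closed, convex set $\mathcal U_{ad}\subset L^2(0,T;H^1)$. With $J$ as in \eqref{cost}, the problem is
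\begin{equation}\label{P}
\min\{J(U,y_U):\ U\in\mathcal U_{ad}\}.
\end{equation}
By Theorem \ref{state} and \eqref{weak}, there is a number $R$ such that
\begin{equation}\label{R}
\|y_U\|_{L^\infty(0,T;\widetilde W)}+\|\partial_ty_U\|_{L^2(0,T;V)}\le R,\qquad U\in\mathcal U_{ad}.
\end{equation}

\begin{definition}\label{def}
Let $y\in L^\infty(0,T;\widetilde W)$ and $f,g\in L^2(Q)$, and put $a(t;\cdot,\cdot)=a_{y(t)}$. A solution of the \emph{linearized equation} is a field $z\in\mathcal Y$ such that, for a.e. $t$ and all $\phi\in W$,
\begin{equation}\label{lin}
(\partial_tz,\phi)_V+a(t;z,\phi)=(g,\phi),\qquad z(0)=0.
\end{equation}
A solution of the \emph{adjoint equation} is a field $p\in\mathcal Y$ such that, for a.e. $t$ and all $\phi\in W$,
\begin{equation}\label{adj}
-(\partial_tp,\phi)_V+a(t;\phi,p)=(f,\phi),\qquad p(T)=0.
\end{equation}
\end{definition}

Expanding the brackets in \eqref{a}, one recovers Definitions 3.1 and 6.1 of \cite{TC}. The terms with coefficient $\alpha_1+\alpha_2$ in those definitions vanish, since they pair a multiple of $I$ with the trace-free matrix $\nabla\phi$.

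\subsection{Main results}
The main theorem is \cite[Theorem 2.5]{TC}.

\begin{theorem}\label{main}
Problem \eqref{P} has an optimal pair
\[
(\tilde U,\tilde y)\in\mathcal U_{ad}\times\big(L^\infty(0,T;\widetilde W)\cap H^1(0,T;V)\big),\qquad \tilde y=y_{\tilde U}.
\]
For every optimal pair, the adjoint equation at $\tilde y$ with $f=\tilde y-y_d$ has a unique solution $\tilde p$. For every $\psi\in\mathcal U_{ad}$, the linearized equation at $\tilde y$ with $g=\psi-\tilde U$ has a unique solution $\tilde z$. They satisfy the duality relation
\begin{equation}\label{duality}
\int_0^T(\psi-\tilde U,\tilde p)\,dt=\int_0^T(\tilde y-y_d,\tilde z)\,dt
\end{equation}
and the optimality condition
\begin{equation}\label{oc}
\int_0^T(\psi-\tilde U,\tilde p+\lambda\tilde U)\,dt\ge0\qquad\text{for all }\psi\in\mathcal U_{ad}.
\end{equation}
\end{theorem}

The same argument gives uniqueness for large $\lambda$; compare \cite[Theorem 2.6]{TC}.

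\begin{theorem}\label{uniq}
Let $\lambda>\lambda_0$, where the constant $\lambda_0$ is given by \eqref{lambda0} and does not depend on $\lambda$. Then exactly one $\tilde U\in\mathcal U_{ad}$ satisfies \eqref{oc} with its own state $\tilde y$ and adjoint state $\tilde p$. It is the only solution of \eqref{P}, and
\begin{equation}\label{growth}
J(U,y_U)\ge J(\tilde U,\tilde y)+\tfrac12(\lambda-\lambda_0)\|U-\tilde U\|_Q^2,\qquad U\in\mathcal U_{ad}.
\end{equation}
\end{theorem}

\begin{remark}\label{alpha}
The thermodynamic restrictions listed in \cite{TC} allow $\alpha_1=0$, but the proofs there use $\alpha_1>0$ through the inequality $\|u\|_{H^1}\le C\|u\|_V$. This assumption cannot simply be dropped. Take $\nu=\alpha_1=\alpha_2=\beta=\lambda=0$ and $y_0=0$, let $D$ be the unit disc, and let $\mathcal U_{ad}$ be the unit ball. For a smooth circular field $u=\theta(|x|)x^\perp$ with compact support, the force $u$ produces the state $tu$. Choose $y_d=tu_*$, where $u_*\in H^1\setminus H^2$ is a small circular field with compact support. Then the infimum of $J$ is $0$, and no state in $L^\infty(0,T;\widetilde W)$ attains it.
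\end{remark}

\section{Linearized state equation and adjoint equation}\label{S3}

We prove two inequalities for the form $a_y$, and then show that they suffice to solve \eqref{lin} and \eqref{adj}.

\subsection{The bracket and the boundary conditions}

\begin{lemma}[cf. \cite{MRS}]\label{bracket}
If $u,w\in W$, then $[u,w]\in V$. If $u,w\in\widetilde W$, then $[u,w]\in W$.
\end{lemma}

\begin{proof}
The bracket lies in $H^1$ in the first case and in $H^2$ in the second. The expressions
\[
\dv(u\cdot\nabla w)=\sum_{i,j}\partial_iu^j\,\partial_jw^i\ \text{ in }D,\qquad
\eta\cdot(u\cdot\nabla w)=(u\cdot\tau)(w\cdot\tau)\,\eta\cdot\partial_\tau\tau\ \text{ on }\partial D
\]
are symmetric in $u$ and $w$. Hence $[u,w]\in V$.

Call a field $X$ \emph{normal} if $X\cdot\tau=0$ on $\partial D$. Let $X\in H^2$ be normal and let $\phi\in V\cap H^2$. Differentiating $X\cdot\phi=0$ along $\partial D$, we get $X\cdot\partial_\tau\phi=-\phi\cdot\partial_\tau X=-\tau\cdot(\phi\cdot\nabla X)$. Therefore
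\begin{equation}\label{normal}
\tau\cdot A(\phi)X=\tau\cdot(X\cdot\nabla\phi)+X\cdot\partial_\tau\phi=\tau\cdot[X,\phi]\qquad\text{on }\partial D.
\end{equation}
In particular, $[X,\phi]$ is normal if $\phi\in W$. Now let $u,w\in\widetilde W$ and extend $\eta$ smoothly to $\overline D$. Applying this observation twice, we see that both terms on the right of Jacobi's identity
\[
[\eta,[u,w]]=[[\eta,u],w]-[[\eta,w],u]
\]
are normal. So \eqref{normal}, with $X=\eta$ and $\phi=[u,w]$, gives $\tau\cdot A([u,w])\eta=0$.
\end{proof}

\subsection{Uniform estimates}

\begin{lemma}\label{est}
For each $R>0$ there is $M>0$ with the following property. If $y\in\widetilde W$ and $\|y\|_{H^3}\le R$, then $a=a_y$ satisfies, for all $z,\phi\in W$,
\begin{align}
|a(z,\phi)|+|a(\phi,z)|&\le M\|z\|_W\|\phi\|_V,\label{E1}\\
|a(G\phi,\phi)|+|a(\phi,G\phi)|&\le M\|\phi\|_2^2.\label{E2}
\end{align}
\end{lemma}

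\begin{proof}
Constants may depend on $R$. By \eqref{G}, both inequalities hold for any symmetric or antisymmetric form that is bounded by $C\|z\|_W\|\phi\|_2$. This covers the last two terms of \eqref{a}. Indeed, the second term is antisymmetric, and
\[
|(v(y),[\phi,z])|=|b(z,v(y),\phi)-b(\phi,v(y),z)|\le2\|\nabla v(y)\|_2\|z\|_\infty\|\phi\|_2 .
\]
The third term is symmetric. The matrix $\Sigma=S'(A(y))A(z)$ satisfies $\|\Sigma\|_{H^1}\le C\|z\|_W$, and $\tau\cdot\Sigma\eta=0$ on $\partial D$ because $\Sigma$ is a pointwise linear combination of $A(z)$ and $A(y)$. So \eqref{green} gives the required bound.

It remains to treat the first term. By Lemma \ref{bracket} and \eqref{vV}, it has the two expressions
\[
c(z,\phi):=(v(z),[\phi,y])=(z,[\phi,y])_V .
\]
They give $|c(z,\phi)|\le\|v(z)\|_2\|[\phi,y]\|_2$ and $|c(\phi,z)|\le\|\phi\|_V\|[z,y]\|_V$, which proves \eqref{E1}.

For \eqref{E2}, put $h=G\phi\in\widetilde W$. By \eqref{G},
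\begin{equation}\label{c1}
|c(h,\phi)|=|(\phi,[\phi,y])|=|b(\phi,y,\phi)|\le C\|\phi\|_2^2 .
\end{equation}
Since $[h,y]\in W$ by Lemma \ref{bracket}, formula \eqref{vV} gives $c(\phi,h)=(v([h,y]),\phi)$. Adding to this $c(h,\phi)=b(\phi,y,v(h))+b(y,v(h),\phi)$, we obtain
\begin{equation}\label{c2}
c(h,\phi)+c(\phi,h)=b(\phi,y,v(h))+\big(v(h\cdot\nabla y),\phi\big)+\big(y\cdot\nabla v(h)-v(y\cdot\nabla h),\phi\big).
\end{equation}
The third derivatives of $h$ cancel in the last term:
\[
y\cdot\nabla v(h)-v(y\cdot\nabla h)=\alpha_1\Big(\Delta y\cdot\nabla h+2\sum_k\partial_ky\cdot\nabla\partial_kh\Big).
\]
Hence \eqref{c2} is bounded in absolute value by
\[
C\big(\|\nabla y\|_\infty\|h\|_W+\|h\cdot\nabla y\|_{H^2}+\|\Delta y\|_4\|\nabla h\|_4\big)\|\phi\|_2\le C\|h\|_W\|\phi\|_2\le C\|\phi\|_2^2 .
\]
Together with \eqref{c1}, this proves \eqref{E2}.
\end{proof}

\subsection{Solvability and duality property}

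\begin{prop}\label{linear}
Let $a(t;\cdot,\cdot)$ be any family of bilinear forms on $W$ that is measurable in $t$ and satisfies \eqref{E1} and \eqref{E2} for a.e. $t$, with a fixed $M$. Then, for $f,g\in L^2(Q)$, problems \eqref{lin} and \eqref{adj} have unique solutions $z,p\in\mathcal Y$. Moreover,
\begin{equation}\label{bounds}
\|z\|_{L^\infty(0,T;W)}\le C\|g\|_Q,\qquad \|p\|_{L^\infty(0,T;W)}\le C\|f\|_Q,
\end{equation}
with $C=C(M,T,D,\alpha_1)$, and
\begin{equation}\label{dual}
(g,p)_Q=(f,z)_Q.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: an estimate for test functions.} Let $\phi\in C^1([0,T];W)$ with $\phi(T)=0$. By \eqref{E1}, \eqref{G} and the Riesz theorem, the formula
\[
(\Lambda\phi(t),m)=-(\partial_t\phi(t),m)+a(t;Gm,\phi(t)),\qquad m\in H,
\]
defines $\Lambda\phi\in L^\infty(0,T;H)$. Taking $m=\phi(t)$ and using \eqref{E2}, we find
\[
-\frac12\frac d{dt}\|\phi\|_2^2\le M\|\phi\|_2^2+\|\Lambda\phi\|_2\|\phi\|_2 .
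\]
Gronwall's lemma, applied backward from $T$, gives $\|\phi\|_{L^\infty(0,T;H)}\le e^{MT}\|\Lambda\phi\|_{L^1(0,T;H)}$.

\emph{Step 2: existence.} By Step 1, the map $\Lambda\phi\mapsto(g,\phi)_Q$ is a well-defined linear functional on a subspace of $L^1(0,T;H)$, of norm at most $\sqrt Te^{MT}\|g\|_Q$. By the Hahn--Banach theorem there is $m\in L^\infty(0,T;H)$, with the same bound on its norm, such that $(\Lambda\phi,m)_Q=(g,\phi)_Q$ for all $\phi$ as in Step 1. Put $z=Gm$. By \eqref{G}, it satisfies the bound in \eqref{bounds}.

By \eqref{E1} and the density of $W$ in $V$, there is $r\in L^2(0,T;V)$ with
\[
(r(t),\xi)_V=(g(t),\xi)-a(t;z(t),\xi),\qquad\xi\in W .
\]
Since $(m,\partial_t\phi)=(z,\partial_t\phi)_V$, the identity $(\Lambda\phi,m)_Q=(g,\phi)_Q$ becomes
\[
-\int_0^T(z,\partial_t\phi)_V\,dt=\int_0^T(r,\phi)_V\,dt .
\]
Choose $\phi(t)=\int_t^T\chi\,ds$ with $\chi\in C([0,T];W)$ arbitrary. Fubini's theorem and density give $z(t)=\int_0^tr\,ds$. Thus $z$ belongs to $\mathcal Y$ and solves \eqref{lin}.

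The forms $(z,\phi)\mapsto a(T-t;\phi,z)$ satisfy the same hypotheses. Applying what we have just proved to them and reversing time, we obtain a solution $p$ of \eqref{adj} that satisfies \eqref{bounds}.

\emph{Step 3: duality and uniqueness.} Let $z,p\in\mathcal Y$ be any solutions. Test \eqref{lin} with $p(t)$ and \eqref{adj} with $z(t)$, and subtract:
\[
\frac d{dt}(z,p)_V=(g,p)-(f,z).
\]
As $z(0)=p(T)=0$, integration gives \eqref{dual}. If $z$ solves \eqref{lin} with $g=0$, take $f=z$ and the corresponding $p$ from Step 2. Then \eqref{dual} gives $\|z\|_Q^2=0$. Likewise, if $p$ solves \eqref{adj} with $f=0$, the choice $g=p$ gives $p=0$.
\end{proof}

By Lemma \ref{est}, the proposition applies to $a(t)=a_{y(t)}$ for every $y\in L^\infty(0,T;\widetilde W)$. For $U\in\mathcal U_{ad}$, we denote by $p_U$ the solution of the adjoint equation at $y_U$ with $f=y_U-y_d$. By \eqref{R} and \eqref{bounds}, there is a constant $\widetilde\lambda$, independent of $\lambda$, such that
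\begin{equation}\label{pbound}
\|p_U\|_{L^\infty(0,T;W)}\le\widetilde\lambda,\qquad U\in\mathcal U_{ad}.
\end{equation}

\section{A stability result}\label{S4}

The difference of two states solves an equation covered by Proposition \ref{linear}, so no new estimate is needed.

\begin{prop}\label{stab}
There is a constant $C$ such that
\[
\|y_{U'}-y_U\|_{L^\infty(0,T;W)}\le C\|U'-U\|_Q,\qquad U,U'\in\mathcal U_{ad}.
\]
\end{prop}

\begin{proof}
Put $y=y_U$, $w=y_{U'}-y_U$, and
\[
a(t;\cdot,\cdot)=\int_0^1a_{y(t)+sw(t)}(\cdot,\cdot)\,ds .
\]
Then $\langle N(y+w)-N(y),\phi\rangle=a(t;w,\phi)$. So, by \eqref{weak}, $w\in\mathcal Y$ solves \eqref{lin} for this family, with $g=U'-U$. By \eqref{R} and convexity, $\|y+sw\|_{H^3}\le R$. Hence every form under the integral satisfies \eqref{E1} and \eqref{E2} with the same $M$, and so does their average. The uniqueness statement and the bound \eqref{bounds} of Proposition \ref{linear} give the claim.
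\end{proof}

\section{Existence of optimal control and optimality condition}\label{S5}

\subsection{Variation of the cost functional}

\begin{prop}\label{variation}
Let $U,U'\in\mathcal U_{ad}$, and put $u=U'-U$, $w=y_{U'}-y_U$ and
\[
E=N(y_U+w)-N(y_U)-N'(y_U)w .
\]
Then
\begin{equation}\label{increment}
J(U',y_{U'})-J(U,y_U)=(u,p_U+\lambda U)_Q+\frac12\|w\|_Q^2+\frac\lambda2\|u\|_Q^2-\int_0^T\langle E,p_U\rangle\,dt,
\end{equation}
and the last three terms are $O(\|u\|_Q^2)$, uniformly on $\mathcal U_{ad}$.
\end{prop}

\begin{proof}
Write $y=y_U$ and $p=p_U$. Test the difference of the two state equations \eqref{weak} with $p$, and the adjoint equation with $w$:
\[
(\partial_tw,p)_V+a_y(w,p)+\langle E,p\rangle=(u,p),\qquad -(\partial_tp,w)_V+a_y(w,p)=(y-y_d,w).
\]
Subtracting and integrating, with $w(0)=p(T)=0$, we get
\[
(y-y_d,w)_Q=(u,p)_Q-\int_0^T\langle E,p\rangle\,dt .
\]
Expanding the squares in $J$ now gives \eqref{increment}. Since $N''$ is bounded on bounded subsets of $W$, Taylor's formula gives $\|E\|_{V'}\le C\|w\|_W^2$. The last assertion follows from Proposition \ref{stab} and \eqref{pbound}.
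\end{proof}

\subsection{Existence of an optimal control}
Let $(U_n)$ be a minimizing sequence for \eqref{P}, with states $y_n$. A subsequence converges weakly in $L^2(0,T;H^1)$ to some $\tilde U\in\mathcal U_{ad}$. The embedding $\widetilde W\subset W$ is compact, so the Aubin--Lions--Simon theorem \cite[Corollary 4]{Si} shows that bounded subsets of $L^\infty(0,T;\widetilde W)\cap H^1(0,T;V)$ are relatively compact in $C([0,T];W)$. By \eqref{R}, we may therefore assume that $y_n\to\tilde y$ strongly in $C([0,T];W)$, weakly in $H^1(0,T;V)$, and weakly-$*$ in $L^\infty(0,T;\widetilde W)$.

Then $\tilde y(0)=y_0$ and $N(y_n)\to N(\tilde y)$ in $C([0,T];V')$. Passing to the limit in \eqref{weak}, we find $\tilde y=y_{\tilde U}$. As $J$ is weakly lower semicontinuous on $L^2(Q)\times L^2(Q)$, the pair $(\tilde U,\tilde y)$ is optimal.

\subsection{A necessary optimality condition}
Let $(\tilde U,\tilde y)$ be any optimal pair, and let $\psi\in\mathcal U_{ad}$. Lemma \ref{est} and Proposition \ref{linear} give the existence and uniqueness of $\tilde p=p_{\tilde U}$ and $\tilde z$, and \eqref{dual} is the duality relation \eqref{duality}. For $0<\rho<1$ the control $U'=\tilde U+\rho(\psi-\tilde U)$ is admissible, so Proposition \ref{variation} gives
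\[
0\le J(U',y_{U'})-J(\tilde U,\tilde y)=\rho\,(\psi-\tilde U,\tilde p+\lambda\tilde U)_Q+O(\rho^2).
\]
Dividing by $\rho$ and letting $\rho\to0$, we obtain \eqref{oc}. This completes the proof of Theorem \ref{main}. \qed

\section{Uniqueness of the optimal solution}\label{S6}

Neither $E$ nor $p_U$ depends on $\lambda$. For large $\lambda$, the term $\frac\lambda2\|u\|_Q^2$ in \eqref{increment} therefore dominates the integral, and this proves uniqueness. To make the threshold explicit, fix constants $\widetilde C,\gamma,\Gamma,\kappa$ such that
\begin{gather*}
\int_0^T\|y_{U'}-y_U\|_W^2\,dt\le\widetilde C\|U'-U\|_Q^2,\qquad \|A(y_U)\|_{L^\infty(Q)}\le\gamma\qquad(U,U'\in\mathcal U_{ad}),\\
|(v(w),[\phi,w])|\le\Gamma\|w\|_W^2\|\phi\|_W,\qquad\|\nabla w\|_4^2\le\kappa\|w\|_W^2\qquad(w,\phi\in W).
\end{gather*}
They exist by Proposition \ref{stab}, \eqref{R} and the Sobolev embeddings. With $\widetilde\lambda$ from \eqref{pbound}, set
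\begin{equation}\label{lambda0}
\lambda_0=2\widetilde C\widetilde\lambda\,(\Gamma+12\kappa\beta\gamma).
\end{equation}

\subsection{Proof of Theorem \ref{uniq}}
In the notation of Proposition \ref{variation}, Taylor's formula reads
\[
\langle E,p_U\rangle=(v(w),[p_U,w])+\frac12\int_0^1(1-s)\Big(S''\big(A(y_U+sw)\big)\big(A(w),A(w)\big),A(p_U)\Big)\,ds .
\]
Here $S''(A)(B,B)=2\beta|B|^2A+4\beta(A:B)B$ has norm at most $6\beta|A||B|^2$. Also $|A(\phi)|\le2|\nabla\phi|$ for every field $\phi$. Hence the second term is at most $12\beta\gamma\|\nabla w\|_4^2\|\nabla p_U\|_2$ in absolute value, and
\[
\int_0^T|\langle E,p_U\rangle|\,dt\le\widetilde\lambda\,(\Gamma+12\kappa\beta\gamma)\int_0^T\|w\|_W^2\,dt\le\frac{\lambda_0}2\|u\|_Q^2 .
\]
Suppose that $\tilde U\in\mathcal U_{ad}$ satisfies \eqref{oc}, and apply \eqref{increment} at $\tilde U$. The first two terms on the right are nonnegative, so \eqref{growth} follows. Since $\lambda>\lambda_0$, this makes $\tilde U$ the only solution of \eqref{P}. In particular at most one control satisfies \eqref{oc}, and Theorem \ref{main} provides one. \qed

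\begin{remark}
The threshold in \cite[Theorem 2.6]{TC} has the form \eqref{lambda0}, with an additional summand $4\kappa(\alpha_1+\alpha_2)$ in the parentheses. Its constants are normalized differently: there $\widetilde C$ bounds a supremum in time, $\gamma$ bounds the $H^3$ norm, and $W$ carries an equivalent norm. A numerical comparison of the two thresholds therefore involves a factor $T$ and embedding constants.
\end{remark}

\end{document}
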